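\documentclass[twoside]{article}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{hyperref}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[block]{\large}{\thesubsection.}{1em}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\W}{\mathcal W}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
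\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\title{\bfseries Exponential stabilization of Desch--Schappacher bilinear systems by random switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\dot x=Ax+v(t)Bx$ on a separable infinite-dimensional Hilbert space, where $A$ generates a $C_0$-semigroup, $B$ is a $p$-admissible Desch--Schappacher operator with $p<\infty$, and the scalar control ranges over a compact interval $V$. We prove a minimax identity: in the worst case over weakly null sequences of initial states, a control chosen with full knowledge of the state does no better than a random control chosen without it. Suppose that some state feedback stabilizes the system uniformly exponentially. If $A$ generates contractions, has no imaginary eigenvalue, and $0\in V$, we deduce that a random switching law which measures nothing gives exponential decay in mean square. If instead $\{x: Bx\in X\}$ is dense in the state space $X$, then finitely many sensors and random switching achieve, in mean square, every rate below the optimal feedback rate. Under this density assumption, for contraction semigroups and $0\in V$, any bounded output which detects the undamped eigenvectors suffices for mean-square exponential stabilization. Examples show that neither the randomization nor the density assumption can be removed.
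\end{abstract}

\noindent{\bf Keywords}: Bilinear system, Desch--Schappacher operator, exponential stabilization, random switching, output feedback, essential norm.

\section{Introduction}

Let $X$ be a separable infinite-dimensional Hilbert space, real or complex. The subject of this paper is the bilinear system
\begin{equation}\label{S}
\begin{cases}
\dot x(t)=Ax(t)+v(t)Bx(t),\quad t>0,\\
x(0)=x_0 .
\end{cases}
\end{equation}
The operator $A$ generates a $C_0$-semigroup $S(t)$, and a \emph{control} is a measurable function $v$ with values in a fixed compact interval $V\subset\R$. The operator $B$ is of Desch--Schappacher type, by which we always mean $p$-admissible for some $p<\infty$. This covers bounded operators, certain differential operators, and actions through the boundary. We call (\ref{S}) \emph{exponentially stabilizable} if there are $K,\sigma>0$ such that each $x_0\in X$ admits a control for which
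\begin{equation}\label{ES}
\|x(t)\|\le Ke^{-\sigma t}\|x_0\|,\qquad t\ge0 .
\end{equation}
The control may depend on $x_0$ in any way. Thus every uniformly exponentially stabilizing $V$-valued feedback is covered, whether static or dynamic, continuous or not.

Two families of controls dominate the literature. The first consists of feedback laws built on $\la Bx,x\ra$, introduced in infinite dimension by Ball and Slemrod \cite{BS}. For contraction semigroups and bounded $B$, they give decay rates under the estimate
\begin{equation}\label{abs}
\int_0^T|\re\la BS(t)x,S(t)x\ra|\,dt\ge\delta\|x\|^2,\qquad x\in X
\end{equation}
(see \cite{Ber} and the recent survey \cite{O26}). In general they need the whole state. The second family consists of constant controls, treated in \cite{LLR,O17} for bounded $B$ and in \cite{AEO} for unbounded $B$. El Alaoui and Ouzahra \cite{EO} studied Desch--Schappacher operators under observation estimates without the absolute value. Their switching law $v=-\rho\mathbf 1_{\{x(t)\ne0\}}$ has the same trajectories as the constant $-\rho$, so it needs no measurement at all. These works give sufficient conditions, or conditions that are necessary for a particular law. They leave open the question raised by the law of \cite{EO}: if (\ref{S}) can be stabilized at all, how much of the state has to be measured?

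In finite dimension, feedback is strictly more powerful than switching that ignores the state \cite{SU}. Jungers and Mason \cite{JM} prove that the two give the same rate under an invariant cone condition, and ask when this happens in general. If $U_1,\dots,U_m$ are the transition matrices of finitely many switching signals, the inequality
\begin{equation}\label{LMI}
\sum_j \pi_jU_j^*U_j<I,\qquad \pi_j\ge0,\quad\sum_j\pi_j=1,
\end{equation}
is sufficient for stabilizability, but not necessary \cite{FGJ}. Separation principles for dissipative bilinear systems were obtained in \cite{GK,BH}; they concern asymptotic stabilization by means of observers.

We show that very little has to be measured, provided that the controller may toss coins and that decay is understood in mean square.
\begin{itemize}
\item Let $S(t)$ be contractive, let $A$ have no imaginary eigenvalue, and let $0\in V$. Then the analogue of (\ref{LMI}) is necessary and sufficient for exponential stabilizability, and no sensor is needed (Theorem \ref{blind}). For any semigroup, under a symmetry such as spatial periodicity, feedback does not even improve the optimal rate (Theorem \ref{sym}).
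\item Let $\{x:Bx\in X\}$ be dense. For any semigroup we obtain a necessary and sufficient condition, and we approach the optimal feedback rate with finitely many bounded sensors and finitely many step controls (Theorem \ref{finite}).
\item If in addition $S(t)$ is contractive and $0\in V$, a separation principle holds for exponential stabilization. The output only has to detect the undamped eigenvectors; exact observability is not required (Theorem \ref{output}).
\item For unitary groups on a complex space and bounded $B$, the estimate (\ref{abs}) already implies that a constant control is stabilizing (Corollary \ref{const}). This is false in dimension two.
\end{itemize}

These results rest on a minimax identity (Theorem \ref{minimax}). For a \emph{finite} list of controls, it would follow from the convexity of the joint essential numerical range \cite{LP}, the mechanism also found in the lossless S-procedure of Megretski and Treil \cite{MT}. The difficulty is that a feedback has a continuum of controls at hand and can oscillate in resonance with any given state. We must therefore construct one state that resists all controls at once. We combine a kernel representation, which is where admissibility enters, with rounding by random signs, a device from semidefinite optimization \cite{NRT}. The stability theorems of \cite{EO} are not used.

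Section II contains the results and their proofs. Section III treats diffusion, transport and wave equations, and gives counterexamples that delimit the hypotheses.

\section{Exponential stabilization}

We first collect the tools. We then prove the minimax identity and draw its consequences for controllers with no sensor, with finitely many sensors, and with a constant gain.

\subsection{Preliminary results}

Until Subsection v, a complex space is regarded as a real one, with the real part of its inner product. Eigenvectors are taken in $X$ if $X$ is complex, and in its complexification otherwise. The letter $C$ denotes constants, which may depend on the time horizon.

Let $X_{-1}$ be the extrapolation space of $A$, and let $S_{-1}(t)$ be the extended semigroup, with generator $A_{-1}$ (see \cite{EN}). Our standing assumption is that $B\in\LL(X,X_{-1})$ is \emph{$p$-admissible} for some $p<\infty$, that is,
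$$
\I_tu:=\int_0^tS_{-1}(t-s)Bu(s)\,ds\in X\qquad\text{for all } t>0,\ u\in L^p(0,t;X).
$$
Then $t\mapsto\I_tu$ is continuous in $X$, and $\|\I_tu\|\le C\|u\|_{L^p(0,t;X)}$ for $t\le T$ \cite{W}. Admissibility persists when $p$ increases. Unless otherwise stated we take $p\ge2$, and $q\in(1,2]$ is the conjugate exponent.

Let $\V_T$ be the set of controls on $(0,T)$, with the weak$^*$ topology of $L^\infty(0,T)$. It is compact and metrizable. For $v\in\V_T$, the mild solution $x(t)=U_v(t)x_0$ is defined by $x(t)=S(t)x_0+\I_t(vx)$. The $k$th term of the Picard series is bounded by $C^{k+1}(t^k/k!)^{1/p}\|x_0\|$. Hence the solution exists and $\|U_v(t)\|\le C$, uniformly in $v\in\V_T$ and $t\le T$. By Gronwall's lemma, for continuous $e$ and $r$,
\begin{equation}\label{gron}
e(t)=\I_t(ve)+r(t)\ \text{ on }[0,T]\quad\Longrightarrow\quad
\|e(t)\|^p\le C\Big(\|r(t)\|^p+\int_0^t\|r(s)\|^pds\Big).
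\end{equation}
This gives uniqueness, so solutions can be concatenated. The difference $e=U_w(\cdot)x_0-U_v(\cdot)x_0$ satisfies
\begin{equation}\label{diff}
e(t)=\I_t(we)+\I_t\big((w-v)U_v(\cdot)x_0\big),
\end{equation}
and therefore
\begin{equation}\label{lip}
\|U_w(T)-U_v(T)\|\le C\|w-v\|_{L^p(0,T)} .
\end{equation}

\begin{lemma}\label{rep}
Fix $T>0$. There are a finite measure space $\Omega$, an operator $\Psi\in\LL(X,L^q(\Omega;X))$, and a bounded map $v\mapsto\hat v$ from $\V_T$ into $L^p(\Omega)$, continuous for the weak topology of $L^p(\Omega)$, such that
\begin{equation}\label{kernel}
\la U_v(T)x,y\ra=\int_\Omega\hat v(s)\,\la x,(\Psi y)(s)\ra\,ds,\qquad x,y\in X,\ v\in\V_T .
\end{equation}
\end{lemma}

\begin{proof}
For large $\lambda$, put $J_\lambda=\lambda(\lambda-A_{-1})^{-1}$ and $B_\lambda=J_\lambda B\in\LL(X)$, as in \cite{EO}. The input map of $B_\lambda$ is $J_\lambda\I_t$. By duality there is $M\ge1$, independent of $\lambda$, such that $\|S(t)\|\le M$ on $[0,T]$ and
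\begin{equation}\label{dual}
\int_0^T\|B_\lambda^*S(t)^*y\|^qdt\le M^q\|y\|^q .
\end{equation}
Let $\Omega$ be the disjoint union of the simplices $\Delta_k=\{0<s_1<\dots<s_k<T\}$, $k\ge0$, with Lebesgue measure; $\Delta_0$ is a point of mass one. On $\Delta_0$ put $\hat v=1$ and $\Psi_\lambda y=S(T)^*y$. On $\Delta_k$ put
\begin{align*}
\hat v(s)&=(2M)^kv(s_1)\cdots v(s_k),\\
(\Psi_\lambda y)(s)&=(2M)^{-k}S(s_1)^*B_\lambda^*S(s_2-s_1)^*\cdots B_\lambda^*S(T-s_k)^*y .
\end{align*}
Since $|\Delta_k|=T^k/k!$, all the functions $\hat v$ are dominated by one element of $L^p(\Omega)$. If $v_n\to v$ in $\V_T$, then $v_n^{\otimes k}\rightharpoonup v^{\otimes k}$ in $L^p((0,T)^k)$, as one sees by testing on products. Hence $\hat v_n\rightharpoonup\hat v$.

Integrating successively in $s_1,\dots,s_k$ and using (\ref{dual}), we get $\|\Psi_\lambda y\|_{L^q(\Delta_k;X)}\le2^{-k}M\|y\|$. Thus $\|\Psi_\lambda\|\le2M$. The Dyson series shows that (\ref{kernel}) holds for $\Psi_\lambda$ and the propagator $U_v^\lambda$ associated with $B_\lambda$.

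The function $e=U_v^\lambda(\cdot)x-U_v(\cdot)x$ satisfies $e(t)=J_\lambda\I_t(ve)+(J_\lambda-I)\I_t(vU_v(\cdot)x)$. The last term tends to zero uniformly on $[0,T]$ as $\lambda\to\infty$. As (\ref{gron}) holds for $J_\lambda\I_t$ uniformly in $\lambda$, we obtain $U_v^\lambda(T)x\to U_v(T)x$. Finally, $X$ is separable and $L^q(\Omega;X)$ is reflexive, so $\Psi_\lambda$ has a weak operator limit $\Psi$ along some sequence $\lambda\to\infty$. This gives (\ref{kernel}).
\end{proof}

In particular, $v\mapsto\|U_v(T)x\|^2$ is lower semicontinuous on $\V_T$ and attains its minimum.

A \emph{density} is a nonnegative self-adjoint operator $D$ of finite rank and trace one. Write $D=\sum_i\lambda_i\,e_i\otimes e_i$, with $\lambda_i>0$ and $(e_i)$ orthonormal, where $e\otimes e=\la\cdot,e\ra e$. For $R\in\LL(X)$, set
$$
h(D,R)=\sum_i\lambda_i\la e_i,(\Psi Re_i)(\cdot)\ra\in L^q(\Omega).
$$
This is the value at $D$ of the linear map induced by the bilinear map $(x,y)\mapsto\la x,(\Psi Ry)(\cdot)\ra$, so it is well defined and affine in $D$. We have $\|h(D,R)\|_q\le\|\Psi\|\|R\|$ and
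\begin{equation}\label{trace}
\tr\big(DR^*U_v(T)\big)=\int_\Omega\hat v\,h(D,R).
\end{equation}
The next lemma replaces a density of small norm by a single vector. By (\ref{trace}), the error is small for all controls simultaneously.

\begin{lemma}\label{pure}
Let $D$ be a density and $R_1,\dots,R_m\in\LL(X)$. The range of $D$ contains a unit vector $y$ such that
$$
\sum_{k=1}^m\|h(y\otimes y,R_k)-h(D,R_k)\|_q\le\sqrt{6\|D\|}\,\|\Psi\|\sum_{k=1}^m\|R_k\| .
$$
\end{lemma}

\begin{proof}
Let $y=\sum_i\epsilon_i\sqrt{\lambda_i}\,e_i$, with independent symmetric signs $\epsilon_i$. Then $\|y\|=1$. Fix $R\in\LL(X)$ and $s\in\Omega$, and put
$$
z_j=\sqrt{\lambda_j}\,(\Psi Re_j)(s),\qquad Z(s)=(\Psi Ry)(s)=\sum_j\epsilon_jz_j .
$$
The value of $h(y\otimes y,R)-h(D,R)$ at $s$ is $d(s)=\sum_{i\ne j}\epsilon_i\epsilon_j\sqrt{\lambda_i}\la e_i,z_j\ra$. By Bessel's inequality,
$$
\E\,d(s)^2\le2\sum_{i,j}\lambda_i\la e_i,z_j\ra^2\le2\|D\|\sum_j\|z_j\|^2=2\|D\|\,\E\|Z(s)\|^2 .
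$$
Expanding the fourth power gives $\E\|Z\|^4\le3(\E\|Z\|^2)^2$. H\"older's inequality then gives $\E\|Z\|^2\le3(\E\|Z\|)^2$. Since $1<q\le2$, it follows that
$$
\E|d(s)|^q\le(6\|D\|)^{q/2}\,\E\|Z(s)\|^q .
$$
Integration over $\Omega$ yields $\E\|d\|_q\le\sqrt{6\|D\|}\,\|\Psi\|\|R\|$. Sum over $R=R_1,\dots,R_m$, and choose signs for which the sum is at most its expectation.
\end{proof}

Let $\W$ be the set of sequences of unit vectors of $X$ that tend weakly to zero. Some results will need the following hypothesis:
\begin{equation}\label{H}
\text{the subspace }\{x\in X: Bx\in X\}\text{ is dense in }X. \tag{H}
\end{equation}
It holds for bounded $B$, and it follows from the domain condition of \cite{AEO} recalled in \cite{EO}. Its role is to restore the compactness property of Ball, Marsden and Slemrod \cite{BMS}.

\begin{lemma}\label{cross}
Assume (\ref{H}). For $x\in X$ and $(y_n)\in\W$, we have
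$\sup_{v\in\V_T}|\la U_v(T)x,U_v(T)y_n\ra|\to0$.
\end{lemma}

\begin{proof}
Let $v_n\to v$ in $\V_T$. If $u$ is a step function with values in the subspace (\ref{H}), then $s\mapsto S(t-s)Bu(s)$ is Bochner integrable in $X$. Approximating it by simple functions shows that $\|\I_t((v_n-v)u)\|\to0$. By density and admissibility, the same holds for every $u\in L^p(0,T;X)$, for each $t\le T$ and with a uniform bound. Now (\ref{diff}) and (\ref{gron}) give $U_{v_n}(T)x\to U_v(T)x$ in norm. Hence $\mathcal K=\{U_v(T)x:v\in\V_T\}$ is compact.

For fixed $z\in X$, (\ref{kernel}) and dominated convergence give
$$
\sup_v|\la U_v(T)y_n,z\ra|\le C\,\|\la y_n,(\Psi z)(\cdot)\ra\|_q\to0 .
$$
Since the operators $U_v(T)$ are uniformly bounded, the convergence is uniform in $z\in\mathcal K$.
\end{proof}

A \emph{random control} on $(0,T)$ is a finitely supported probability $P$ on $\V_T$. We denote by $\PP_T$ the set of random controls, and we put
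$$
Q_P=\sum_vP(v)\,U_v(T)^*U_v(T),\qquad\text{so that}\qquad\la Q_Px,x\ra=\E\|U_v(T)x\|^2 .
$$
The essential norm of a nonnegative self-adjoint operator $Q$ is
$$
\|Q\|_e=\sup_{(y_n)\in\W}\limsup_{n}\la Qy_n,y_n\ra .
$$
It is at most the supremum of $\la Qy,y\ra$ over the unit sphere of any closed subspace of finite codimension. By the spectral theorem, if $\theta>\|Q\|_e$, then
\begin{equation}\label{split}
F=(Q-\theta I)_+\ \text{ has finite rank, and }\ 0\le F\le Q\le\theta I+F .
\end{equation}

A \emph{step control} is constant on each interval of a finite partition. It is \emph{bang-bang} if its values are endpoints of $V$. The variance estimate in the next proof is familiar from randomized splitting methods (see \cite{VZ}).

\begin{lemma}\label{step}
For $P\in\PP_T$ and $\varepsilon>0$, there is $P'\in\PP_T$, supported on step controls, with $\|Q_{P'}-Q_P\|<\varepsilon$. If $B$ is $p$-admissible for some $p<2$, these controls can be taken bang-bang.
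\end{lemma}

\begin{proof}
For the first claim, average each control over the cells of a fine uniform grid and use (\ref{lip}).

Let $p<2$. It suffices to treat one control $v$ that is constant on the cells $I_1,\dots,I_N$ of a uniform grid, where $N$ may be increased by refinement. Let $w$ be a random bang-bang control whose values on the cells are independent and satisfy $\E w=v$. Let $\|x_0\|=1$ and $x=U_v(\cdot)x_0$. By independence,
$$
\E\|\I_t((w-v)x)\|^2\le C\sum_{k=1}^N\|\I_t(\mathbf 1_{I_k}x)\|^2\le CN^{1-2/p}.
$$
As $B$ is also $2$-admissible, we may apply (\ref{gron}) with exponent $2$ to (\ref{diff}). This gives $\E\|U_w(T)x_0-U_v(T)x_0\|^2\le CN^{1-2/p}$. Hence $\E\|U_w(T)x_0\|^2\to\|U_v(T)x_0\|^2$ as $N\to\infty$, uniformly on the unit sphere.
\end{proof}

Suppose that $S(t)$ is contractive. An eigenvector of $A$ is called \emph{undamped} if its eigenvalue lies in $i\R$. Let $X_u$ be the closed span of the undamped eigenvectors, or of their real and imaginary parts if $X$ is real. An undamped eigenvector is also an eigenvector of each $S(t)^*$. Hence $X_u$ is the closure of an increasing union of finite-dimensional subspaces that reduce $S(t)$. We use the following form of the Jacobs--de Leeuw--Glicksberg theorem (see \cite[Section V.2]{EN} and \cite{EFNS}): for a contraction semigroup on a separable Hilbert space, there are $t_n\to\infty$ such that $S(t_n)\to0$ on $X_u^\perp$ in the weak operator topology. The next lemma is a version of the RAGE theorem.

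\begin{lemma}\label{wait}
Let $S(t)$ be contractive, let $F\ge0$ be self-adjoint of finite rank, and let $\varepsilon>0$. There are a finite-dimensional reducing subspace $Z\subset X_u$ and a random time $\tau\ge0$ with finitely many values such that
$$
\E\la FS(\tau)z,S(\tau)z\ra\le\varepsilon\|z\|^2,\qquad z\in Z^\perp .
$$
\end{lemma}

\begin{proof}
Write $F=\sum_if_i\otimes f_i$ as a finite sum, and $f_i=f_i'+f_i''$ with $f_i'\in X_u$ and $f_i''\perp X_u$. Choose $Z$ such that $\sum_i\operatorname{dist}(f_i',Z)^2\le\varepsilon/4$. For $z\perp Z$ we have $S(t)z\perp Z$, so
$$
\la FS(t_n)z,S(t_n)z\ra\le\frac\varepsilon2\|z\|^2+2\sum_i\la z,g_{i,n}\ra^2,\qquad g_{i,n}:=S(t_n)^*f_i'' .
$$
Each sequence $(g_{i,n})_n$ is weakly null. After extraction, $|\la g_{i,n},g_{i,m}\ra|\le2^{-n-m}$ for all $i$ and $n\ne m$. The Gram matrices are then bounded on $\ell^2$, which means that $\sum_{i,n}\la z,g_{i,n}\ra^2\le C\|z\|^2$. Take $\tau$ uniformly distributed on $\{t_1,\dots,t_N\}$, with $N\ge4C/\varepsilon$.
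\end{proof}

\subsection{A minimax identity}

The best worst-case performance of a controller that knows the state is
$$
\beta(T)=\sup_{\|x\|=1}\ \min_{v\in\V_T}\|U_v(T)x\|^2 .
$$
The \emph{optimal feedback rate} $\sigma_*\in(-\infty,+\infty]$ is the supremum of the real $\sigma$ for which (\ref{ES}) can be achieved for all $x_0$, with $K$ independent of $x_0$. Thus (\ref{S}) is exponentially stabilizable if and only if $\sigma_*>0$. If $\sigma<\sigma_*$, then $e^{2\sigma T}\beta(T)\to0$ as $T\to\infty$. Conversely, if $\beta(T)\le e^{-2\sigma T}$ for one $T$, then $\sigma\le\sigma_*$: apply a minimizing control on each interval $(kT,(k+1)T)$.

\begin{theorem}\label{minimax}
Let $A$ generate a $C_0$-semigroup, and let $B$ be $p$-admissible for some $p<\infty$. For every $T>0$ and $x\in X$,
\begin{equation}\label{mm}
\sup_{(y_n)\in\W}\limsup_{n}\min_{v\in\V_T}\Big(\|U_v(T)x\|^2+\|U_v(T)y_n\|^2\Big)
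=\inf_{P\in\PP_T}\Big(\la Q_Px,x\ra+\|Q_P\|_e\Big).
\end{equation}
In particular,
\begin{equation}\label{mm0}
\inf_{P\in\PP_T}\|Q_P\|_e\le\beta(T).
\end{equation}
If (\ref{H}) holds, then moreover
\begin{equation}\label{mm1}
\inf_{P\in\PP_T}\Big(\la Q_Px,x\ra+\|Q_P\|_e\Big)\le\beta(T)\,(1+\|x\|^2).
\end{equation}
\end{theorem}

\begin{proof}
Write $U_v=U_v(T)$ and $\varphi(v)=\|U_vx\|^2$, and let $c$ be the right side of (\ref{mm}). A minimum is at most an average, so the left side is at most $c$. For the reverse inequality, let $(w_k)_{k\ge1}$ be dense in $\V_T$ for the $L^p$ norm, and put $R_k=U_{w_k}$.

\emph{Step 1. Densities that resist finitely many controls.} We construct densities $D_n$ with mutually orthogonal ranges such that
\begin{equation}\label{Dn}
\varphi(w_k)+\tr(D_nR_k^*R_k)>c-\frac1n,\qquad k\le n .
\end{equation}
Let $Y$ be the orthogonal complement of the ranges of $D_1,\dots,D_{n-1}$. As $D$ runs over the densities with range in $Y$, the vectors $(\varphi(w_k)+\tr(DR_k^*R_k))_{k\le n}$ form a convex subset of $\R^n$. Suppose that it misses the open orthant $(c-1/n,\infty)^n$. A separating linear form has nonnegative coefficients. After normalization, it is a probability $P$ on $\{w_1,\dots,w_n\}$ such that
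$$
\la Q_Px,x\ra+\la Q_Py,y\ra\le c-\frac1n\qquad\text{for all unit vectors }y\in Y .
$$
As $Y$ has finite codimension, this contradicts the definition of $c$. Hence $D_n$ exists.

\emph{Step 2. Reduction of all controls to finitely many tests.} After a diagonal extraction, $h(D_n,R_k)\rightharpoonup h_k$ in $L^q(\Omega)$ as $n\to\infty$, for every $k$. Define
$$
g_k(v)=\varphi(v)+\int_\Omega(2\hat v-\hat w_k)\,h_k
=\varphi(v)+\lim_n\tr\big(D_nR_k^*(2U_v-R_k)\big).
$$
By the first expression and Lemma \ref{rep}, $g_k$ is lower semicontinuous on $\V_T$. By the second, together with (\ref{Dn}) and (\ref{lip}),
$$
g_k(w_k)\ge c,\qquad|g_k(v)-g_k(w_k)|\le C\|v-w_k\|_{L^p},
$$
with $C$ independent of $k$. Fix $\varepsilon>0$. The open sets $\{g_k>c-\varepsilon\}$ therefore cover the compact space $\V_T$, and there is $m$ such that
\begin{equation}\label{cover}
\max_{k\le m}g_k(v)>c-\varepsilon\qquad\text{for every }v\in\V_T .
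\end{equation}

\emph{Step 3. From densities to vectors.} Fix an integer $N$. Apply Mazur's lemma in $L^q(\Omega)^m$ to $N$ successive tails of the sequence. We obtain convex combinations $D^{(1)},\dots,D^{(N)}$ of the $D_n$, over disjoint finite sets of indices $n\ge N$, such that
$$
\|h(D^{(l)},R_k)-h_k\|_q\le\frac1N,\qquad l\le N,\ k\le m .
$$
Their mean $D$ satisfies the same inequalities. Moreover $\|D\|\le1/N$, because the ranges are orthogonal. Lemma \ref{pure} gives a unit vector $y_N$ in the range of $D$, and
\begin{equation}\label{conv}
\|h(y_N\otimes y_N,R_k)-h_k\|_q\to0\quad\text{as }N\to\infty,\qquad k\le m .
\end{equation}
Since $y_N$ lies in the sum of the ranges of the $D_n$ with $n\ge N$, we have $(y_N)\in\W$.

\emph{Step 4. Conclusion.} For $v\in\V_T$ and $k\le m$, formula (\ref{trace}) gives
$$
\|U_vy_N\|^2\ge2\la U_vy_N,R_ky_N\ra-\|R_ky_N\|^2=\int_\Omega(2\hat v-\hat w_k)\,h(y_N\otimes y_N,R_k).
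$$
The functions $\hat v$ are bounded in $L^p(\Omega)$. By (\ref{conv}), it follows that $\varphi(v)+\|U_vy_N\|^2\ge g_k(v)-o(1)$, uniformly in $v$ and $k\le m$. By (\ref{cover}), the left side of (\ref{mm}) is at least $c-\varepsilon$. This proves (\ref{mm}).

The case $x=0$ gives (\ref{mm0}). Under (\ref{H}), Lemma \ref{cross} allows us to replace the sum on the left of (\ref{mm}) by $\|U_v(x+y_n)\|^2$. Since $\|x+y_n\|^2\to1+\|x\|^2$, we obtain (\ref{mm1}).
\end{proof}

\begin{corollary}\label{slow}
Assume (\ref{H}), and suppose that $\|Q_P\|_e\ge1$ for all $T>0$ and $P\in\PP_T$. Let $\eta$ be a positive function with $\eta(t)\to0$ as $t\to\infty$. Then there is $x_0\in X$ such that $\sup_{t>0}\|U_v(t)x_0\|/\eta(t)=\infty$ for every control $v$.
\end{corollary}

\begin{proof}
Otherwise $X$ is the union of the closed sets
$$
\{x:\ \min_v\|U_v(T)x\|\le N\eta(T)\text{ for all }T>0\},\qquad N\ge1 .
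$$
By Baire's theorem, one of them contains a closed ball with centre $x$ and radius $r>0$. For $(y_n)\in\W$, Lemma \ref{cross} gives
$$
r^2\min_v\|U_v(T)y_n\|^2\le\min_v\|U_v(T)(x+ry_n)\|^2+o(1)\le N^2\eta(T)^2+o(1).
$$
Then (\ref{mm}), applied to the zero vector, yields $r\le N\eta(T)$ for all $T$, which is impossible.
\end{proof}

\subsection{Stabilization without sensors}

A \emph{finite controller} works in cycles of a fixed length $T$. During the cycle that starts at $kT$, it reads finitely many numbers $\la x(kT+s_l),c_l\ra$, with fixed $s_l\in[0,T)$ and $c_l\in X$. It applies one member of a fixed finite list of step controls. The value $v(t)$ depends only on the readings made up to time $t$ and on random draws. The controller is \emph{blind} if it makes no reading. It \emph{has rate $\sigma$} if, for some $K$,
$$
\E\|x(t)\|^2\le Ke^{-2\sigma t}\|x_0\|^2,\qquad t\ge0,\ x_0\in X .
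$$
In that case $\beta(t)\le Ke^{-2\sigma t}$ for all $t$, so $\sigma\le\sigma_*$. Also, for each $x_0$ and $\sigma'<\sigma$, the series $\sum_ke^{2\sigma'kT}\|x(kT)\|^2$ has finite expectation, so $\|x(t)\|=O(e^{-\sigma't})$ almost surely.

If $P\in\PP_T$ is supported on step controls and $\|Q_P\|\le e^{-2\sigma T}$, then drawing a control from $P$ independently in each cycle defines a blind controller with rate $\sigma$.

\begin{theorem}\label{blind}
Let $A$ generate a contraction semigroup and have no eigenvalue in $i\R$. Let $B$ be $p$-admissible for some $p<\infty$, and let $0\in V$. The following are equivalent.
\begin{enumerate}
\item[(i)] The system (\ref{S}) is exponentially stabilizable.
\item[(ii)] There are $T>0$ and $P\in\PP_T$ with $\|Q_P\|_e<1$.
\item[(iii)] There are $T>0$ and $P\in\PP_T$ with $\|Q_P\|<1$.
\item[(iv)] Some blind controller has a positive rate.
\end{enumerate}
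If $B$ is $p$-admissible for some $p<2$, the controller in (iv) can be taken bang-bang.
\end{theorem}

\begin{proof}
If (i) holds, then $\beta(T)<1$ for large $T$, and (\ref{mm0}) gives (ii).

Assume (ii). By (\ref{split}), $Q_P\le\theta I+F$ with $\theta<1$ and $F$ of finite rank. Apply Lemma \ref{wait} with $\varepsilon<1-\theta$; here $Z=X_u=\{0\}$. Define a random control $P'$ on $(0,T+\max\tau)$ as follows. Take $v=0$ until time $\tau$, then apply an independent control drawn from $P$, then take $v=0$ again. By contractivity,
$$
\la Q_{P'}x,x\ra\le\E\la Q_PS(\tau)x,S(\tau)x\ra\le(\theta+\varepsilon)\|x\|^2 .
$$
This is (iii). Lemma \ref{step} shows that (iii) implies (iv), and gives the last assertion. Finally (iv) implies (i), since no rate exceeds $\sigma_*$.
\end{proof}

The waiting time in this proof lowers the rate. In the presence of a symmetry it is not needed.

\begin{theorem}\label{sym}
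Let $A$ generate a $C_0$-semigroup, and let $B$ be $p$-admissible for some $p<\infty$. Suppose that there are linear isometries $W_n$ of $X$, tending to zero in the weak operator topology, such that $\|U_v(t)W_nx\|=\|U_v(t)x\|$ for all $v,t,x,n$. Then
$$
\beta(T)=\inf_{P\in\PP_T}\|Q_P\|\qquad\text{for every }T>0 ,
$$
and for each $\sigma<\sigma_*$ some blind controller has rate $\sigma$. It can be taken bang-bang if $B$ is $p$-admissible for some $p<2$.
\end{theorem}

\begin{proof}
For a unit vector $x$, we have $(W_nx)\in\W$ and $\la Q_PW_nx,W_nx\ra=\la Q_Px,x\ra$. Hence $\|Q_P\|_e=\|Q_P\|$. Since $\beta(T)\le\|Q_P\|$ for every $P$, the identity follows from (\ref{mm0}). Now choose $T$ with $\beta(T)<e^{-2\sigma T}$ and apply Lemma \ref{step}.
\end{proof}

\begin{remark}
The bang-bang assertion of Theorem \ref{blind} fails for $p=2$. Let $X=L^2(0,\infty;\ell^2)$, let $W:X\to\ell^2$ be a linear isometry, and let $V=[-1,1]$. Consider $x_t+x_\zeta=-x/2$ with $x(0,t)=v(t)Wx(t)$. The control operator is $2$-admissible, and $\frac d{dt}\|x\|^2=(v^2-1)\|x\|^2$. Thus $v=0$ is stabilizing, while every bang-bang control conserves the norm.
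\end{remark}

\subsection{Stabilization with finitely many sensors}

Undamped or unstable eigenvectors are now allowed.

\begin{theorem}\label{finite}
Let $A$ generate a $C_0$-semigroup, let $B$ be $p$-admissible for some $p<\infty$, and assume (\ref{H}).
\begin{enumerate}
\item[(a)] For each $\sigma<\sigma_*$, some finite controller has rate $\sigma$. It can be taken bang-bang if $B$ is $p$-admissible for some $p<2$.
\item[(b)] The system (\ref{S}) is exponentially stabilizable if and only if, for each unit vector $x$, there are $T>0$ and $P\in\PP_T$ such that
\begin{equation}\label{crit}
\la Q_Px,x\ra+\|Q_P\|_e<1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $T>0$ and $\theta>2\beta(T)$. For each $x$ in the closed unit ball, (\ref{mm1}) gives $P_x\in\PP_T$ with $\la Q_{P_x}x,x\ra+\|Q_{P_x}\|_e<\theta$. By Lemma \ref{step}, we may assume that $P_x$ is supported on step controls, and on bang-bang controls when $p<2$.

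By (\ref{split}), the operator $F_x=(Q_{P_x}-\theta I)_+$ has finite rank, and the weakly open set $\{z:\la F_xz,z\ra<\theta\}$ contains $x$. Finitely many of these sets cover the ball. By homogeneity, we obtain $P_1,\dots,P_m\in\PP_T$ and finite-rank operators $F_1,\dots,F_m\ge0$ such that
\begin{equation}\label{family}
Q_{P_j}\le\theta I+F_j\quad(j\le m),\qquad\min_{j\le m}\la F_jz,z\ra\le\theta\|z\|^2\quad(z\in X).
\end{equation}

Let $(c_l)$ be an orthonormal basis of the sum of the ranges of the $F_j$. At time $kT$, the controller reads the numbers $\la x(kT),c_l\ra$. From them it finds the least index $j$ that minimizes $\la F_jx(kT),x(kT)\ra$, and it draws the next control from $P_j$. By (\ref{family}),
$$
\E\|x((k+1)T)\|^2\le2\theta\,\E\|x(kT)\|^2 .
$$
It remains to choose $T$ with $4\beta(T)<e^{-2\sigma T}$ and to put $\theta=e^{-2\sigma T}/2$.

(b) Necessity follows from (\ref{mm1}), with $T$ such that $\beta(T)<1/2$. Conversely, by scaling, the condition holds for every $x$ in the closed unit ball. For such an $x$, with its $T$ and $P$, choose $\theta>\|Q_P\|_e$ and $\kappa<1$ such that $\la Q_Px,x\ra+\theta<\kappa$. Put $F=(Q_P-\theta I)_+$. The set $\{z:\la Fz,z\ra+\theta<\kappa\}$ is a weak neighbourhood of $x$. Each unit vector $z$ in it satisfies $\la Q_Pz,z\ra<\kappa$, so $\|U_v(T)z\|^2<\kappa$ for some $v$.

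Cover the ball by finitely many such neighbourhoods. The norm of every state can then be reduced by a fixed factor less than one, in a time taken from a fixed finite set. Concatenation gives (\ref{ES}) with $\sigma>0$.
\end{proof}

In Theorem \ref{finite} the sensors are chosen by the designer. For a contraction semigroup they can be prescribed, at the cost of a possibly smaller rate.

\begin{theorem}\label{output}
Let $A$ generate a contraction semigroup, let $B$ be $p$-admissible for some $p<\infty$, and assume (\ref{H}) and $0\in V$. Let $Y$ be a Hilbert space over the same field as $X$, and let $\Gamma\in\LL(X,Y)$ satisfy
\begin{equation}\label{hautus}
\Gamma\phi\ne0\quad\text{for every undamped eigenvector }\phi\text{ of }A .
\end{equation}
Then (\ref{S}) is exponentially stabilizable if and only if some finite controller whose readings all have the form $\la\Gamma x(kT+s_l),y_l\ra$, with $y_l\in Y$, has a positive rate.
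\end{theorem}

\begin{proof}
Only the direct implication needs a proof. Take $\theta=1/20$ and $T_0$ with $2\beta(T_0)<\theta$. Let $P_j\in\PP_{T_0}$ and $F_j$ be as in (\ref{family}). Apply Lemma \ref{wait} to $F=\sum_jF_j$ with $\varepsilon=\theta$. This gives $Z$ and $\tau$. Let $\Pi$ be the orthogonal projection onto $Z$.

Suppose that $\Gamma S(t)x=0$ for all $t\ge0$. By the mean ergodic theorem, for real $\lambda$ the averages $\frac1L\int_0^Le^{-i\lambda t}S(t)x\,dt$ converge to the orthogonal projection of $x$ onto $\ker(A-i\lambda)$. This projection is annihilated by $\Gamma$, so it is zero by (\ref{hautus}). Hence $x\perp X_u$. Taking orthogonal complements, we see that $Z$ lies in the closed span of the vectors $S(t)^*\Gamma^*y$. Since $Z$ is finite-dimensional, there are finitely many vectors $S(s_l)^*\Gamma^*y_l$ such that the orthogonal projection $\Pi'$ onto their span satisfies
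$$
\|F\|\,\|\Pi(I-\Pi')\|^2\le\theta .
$$

Choose $t_0>0$ larger than all the $s_l$. A cycle has length $T=t_0+\max\tau+T_0$. We describe the cycle that starts at time $0$ from the state $x$. The controller draws $\tau$ and applies $v=0$ until time $t_0+\tau$. Meanwhile it reads
$$
\la\Gamma x(s_l),y_l\ra=\la x,S(s_l)^*\Gamma^*y_l\ra ,
$$
and these numbers determine $\Pi'x$. It computes $\tilde x=S(t_0+\tau)\Pi\Pi'x$ and the least index $j$ that minimizes $\la F_j\tilde x,\tilde x\ra$. It then applies a control drawn from $P_j$, and finishes the cycle with $v=0$.

The state at time $t_0+\tau$ is
$$
x'=\tilde x+S(t_0+\tau)\Pi(I-\Pi')x+S(\tau)S(t_0)(I-\Pi)x .
$$
On each of these three terms, the quadratic form of $F_j$ has expectation at most $\theta\|x\|^2$. For the first, this follows from (\ref{family}) and $\|\tilde x\|\le\|x\|$. For the second, it follows from $F_j\le F$ and the choice of $\Pi'$. For the third, it follows from $F_j\le F$ and Lemma \ref{wait}, because $S(t_0)(I-\Pi)x\in Z^\perp$. Therefore
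$$
\E\|x(T)\|^2\le\E\la Q_{P_j}x',x'\ra\le\theta\|x\|^2+\E\la F_jx',x'\ra\le10\,\theta\|x\|^2=\tfrac12\|x\|^2 .
$$
Repeating the cycle with independent draws gives a positive rate.
\end{proof}

\begin{remark}
If the imaginary eigenvalues of $A$ are simple, a single scalar sensor $\Gamma x=\la x,c\ra$ is enough. Indeed there are at most countably many such eigenvalues, so (\ref{hautus}) holds for a residual set of $c\in X$.
\end{remark}

\subsection{Constant controls}

In this subsection $X$ is complex, with its complex inner product. We show that, for conservative systems, the hypothesis (\ref{abs}) of the feedback theory implies the signed estimate used for constant controls in \cite{O17,EO}.

\begin{corollary}\label{const}
Let $X$ be complex and infinite-dimensional, let $S(t)$ be a unitary group, and let $B\in\LL(X)$ satisfy (\ref{abs}) for some $T,\delta>0$. After replacing $B$ by $-B$ if necessary, there are $T',\delta'>0$ such that
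$$
\int_0^{T'}\re\la BS(t)x,S(t)x\ra\,dt\ge\delta'\|x\|^2,\qquad x\in X,
$$
and $A-\rho B$ generates an exponentially stable semigroup for all small $\rho>0$.
\end{corollary}

\begin{proof}
Put
$$
H(t)=\tfrac12S(t)^*(B+B^*)S(t),\qquad H[u]=\int_0^Tu(t)H(t)\,dt,\qquad G_L=\frac1L\int_0^LH(t)\,dt .
$$
For self-adjoint $G$, let $\mu(G)=\sup_\W\limsup_n\la Gy_n,y_n\ra$, the maximum of its essential spectrum. Take $V=[-\rho,\rho]$. The Dyson series gives, uniformly in $v\in\V_T$,
\begin{equation}\label{first}
U_v(T)^*U_v(T)=I+2H[v]+O(\rho^2).
\end{equation}
The choice $v(t)=-\rho\sign\la H(t)x,x\ra$ shows that $\beta(T)\le1-2\rho\delta+O(\rho^2)$. Fix a small $\rho$, apply (\ref{mm1}), and set $u=\rho^{-1}\sum_vP(v)v$ for a nearly minimizing $P$. For each $x\in X$ we obtain a real function $u$ with $|u|\le1$ and
\begin{equation}\label{Hu}
\la H[u]x,x\ra+\mu(H[u])\le-\tfrac\delta2(1+\|x\|^2).
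\end{equation}

Let $\bar u=\int_0^Tu$. The average $\frac1L\int_0^LS(s)^*H[u]S(s)\,ds$ differs from $\bar uG_L$ by at most $T^2\|B\|/L$ in norm. By Fatou's lemma, averaging does not increase $\mu$. Fix $L\ge4T^2\|B\|/\delta$. If $x$ is zero or an eigenvector of $A$, then $\la H[u]x,x\ra=\bar u\la G_Lx,x\ra$. For such $x$, (\ref{Hu}) gives
\begin{equation}\label{ev}
\bar u\big(\la G_Lx,x\ra+\theta\big)\le-\tfrac\delta4(1+\|x\|^2)
\end{equation}
for every $\theta$ in the essential spectrum of $G_L$. This set is nonempty because $\dim X=\infty$.

Put $c=\delta/(4T)$ and recall that $|\bar u|\le T$. The case $x=0$ shows that, up to the sign of $B$, the essential spectrum of $G_L$ lies in $[c,\infty)$. Now let $\phi$ be a unit eigenvector of $A$, and take $x=s\phi$ in (\ref{ev}). We get $|s^2\la G_L\phi,\phi\ra+\theta|\ge c(1+s^2)$ for all $s\ge0$. The expression inside the absolute value is positive at $s=0$, hence for all $s$. Letting $s\to\infty$ gives $\la G_L\phi,\phi\ra\ge c$.

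Write $G=G_L-cI=G_+-G_-$; the negative part $G_-$ is compact. Let $\|x_n\|=1$ and $T_n\to\infty$, and put
$$
D_n=\frac1{T_n}\int_0^{T_n}S(t)x_n\otimes S(t)x_n\,dt .
$$
Along a subsequence, $D_n$ converges weak$^*$ in the trace class to some $D\ge0$, which commutes with $S(t)$. The eigenspaces of $D$ for its nonzero eigenvalues are finite-dimensional and invariant. They have orthonormal bases of eigenvectors of $A$, so $\tr(DG)\ge0$. Moreover $\tr(D_nG_-)\to\tr(DG_-)$ and $\liminf\tr(D_nG_+)\ge\tr(DG_+)$. Hence $\liminf\tr(D_nG)\ge0$ along this subsequence.

On the other hand, $\tr(D_nG)=\la G_{T_n}x_n,x_n\ra-c+O(L/T_n)$. Since the sequences were arbitrary, $G_{T'}\ge c/2$ for all large $T'$. This is the signed estimate. Finally, (\ref{first}) on $(0,T')$ with $v=-\rho$ gives $\|U_{-\rho}(T')\|<1$ for small $\rho>0$.
\end{proof}

\begin{remark}
On $\mathbb C^2$, take $A=\operatorname{diag}(0,i)$ and $B=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Then $\la BS(t)x,S(t)x\ra=|x_1|^2-|x_2|^2+2\re(e^{it}x_2\bar x_1)$ vanishes identically only for $x=0$, so (\ref{abs}) holds. But $|\det U_v(t)|=1$ for every $v$, so no constant control is stabilizing.
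\end{remark}

\section{Examples}

The first three examples are applications. The last three show that the results cannot be extended in the obvious ways.

\begin{example}[Diffusion]
On $X=L^2(\R^d)$, consider the whole-space version of the first example of \cite{EO},
$$
x_t=\Delta x+gx+v(t)(-\Delta)^{1/2}x ,
$$
with $g$ real and bounded. The semigroup is self-adjoint, and the energy estimate gives $\int_0^T\|\nabla S(t)y\|^2dt\le C\|y\|^2$. By duality $B=(-\Delta)^{1/2}$ is $2$-admissible. Hypothesis (\ref{H}) holds because $H^1(\R^d)$ is dense. By Theorem \ref{finite}, finitely many sensors achieve every rate below $\sigma_*$, even when $A$ has unstable essential spectrum. If $g$ is periodic, translations by large periods satisfy the hypothesis of Theorem \ref{sym}, and the same rates are achieved with no sensor.
\end{example}

\begin{example}[Transport with a nonlocal boundary action]
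Let $X=L^2(0,\infty)$ and $V=[-\rho,\rho]$ with $\rho>0$. Let $a\in L^\infty(0,\infty)$ be real, of arbitrary sign, and let $\psi\ne0$ be a bounded linear functional. Consider the following half-line variant of the second example of \cite{EO}:
$$
x_t+x_\zeta=v(t)a(\zeta)x,\qquad x(0,t)=v(t)\psi(x(t)).
$$
The semigroup is the right shift, whose generator has no eigenvalue. The operator $Bx=ax+\psi(x)\delta_0$ is $2$-admissible, and (\ref{H}) fails. We claim that, whatever $\rho$ and $\psi$ are, the system is exponentially stabilizable if and only if
\begin{equation}\label{mean}
\inf_{\zeta\ge0}\Big|\int_\zeta^{\zeta+L}a(s)\,ds\Big|>0\qquad\text{for some }L>0 .
\end{equation}

The norm of $x(T)$ on $(0,T)$ is at most $C\|\psi(x(\cdot))\|_{L^2(0,T)}$. For fixed $v$, this tends to zero along weakly null initial states. Integrating along characteristics on $(T,\infty)$, we find
$$
\|Q_P\|_e=\sup_{\zeta\ge0}\ \E\exp\Big(2\int_0^Tv(t)a(\zeta+t)\,dt\Big).
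$$
If (\ref{mean}) holds, the integral in it has constant sign. One of the constants $v=\pm\rho$ then gives $\|Q_P\|_e<1$ with $T=L$. Conversely, let $\|Q_P\|_e<1$ and $u=\E v$. By Jensen's inequality, $\int_0^Tu(t)a(\zeta+t)\,dt\le-\delta<0$ for all $\zeta$. Averaging over an interval of length $L$ gives
$$
\Big(\int_0^Tu\Big)\,\frac1L\int_\zeta^{\zeta+L}a\le-\delta+\frac CL ,
$$
which implies (\ref{mean}) for large $L$. Theorem \ref{blind} proves the claim, and provides a blind controller.
\end{example}

\begin{example}[Waves]
On the torus $(\R/2\pi\mathbb Z)^d$, consider
$$
u_{tt}-\Delta u+u=v(t)a(\zeta)u_t,\qquad|v|\le\rho,
$$
with $a$ smooth and real, in the complex space $X=H^1\times L^2$. If $\bar a$ is the mean of $a$ along any closed geodesic, then
$$
\sigma_*\le\rho|\bar a|/2 .
$$
Thus no feedback can overcome the bound of geometric optics, even by parametric resonance.

To see this, let the geodesic have direction $\omega=k/|k|$ with $k\in\mathbb Z^d\setminus\{0\}$. Let $\chi$ be smooth, with $\|\chi\|_{L^2}=1$. For smooth $v$, the function
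$$
u_n=\frac{e^{in(k\cdot\zeta-|k|t)}}{\sqrt2\,n|k|}\ \chi(\zeta-t\omega)\exp\Big(\frac12\int_0^tv(s)a(\zeta-(t-s)\omega)\,ds\Big)
$$
solves the equation up to an error $O(1/n)$ in $L^2$. Its initial data are $y_n+O(1/n)$, where $(y_n)\in\W$ does not depend on $v$. Hence
$$
\|U_v(T)y_n\|^2\to\int|\chi(\zeta)|^2\exp\Big(\int_0^Tv(s)a(\zeta+s\omega)\,ds\Big)d\zeta ,
$$
and this extends to all $v\in\V_T$ by (\ref{lip}). Concentrating $\chi$, we get $\|Q_P\|_e\ge\E\exp\int_0^Tv(s)a(\zeta+s\omega)\,ds$ for every $\zeta$. Averaging over the geodesic and using Jensen's inequality gives $\|Q_P\|_e\ge e^{-\rho|\bar a|T}$. The bound now follows from (\ref{mm0}). If $\bar a=0$, Corollary \ref{slow} excludes any decay rate common to all finite-energy states.
\end{example}

\begin{example}[Randomization is necessary]
Let $X=L^2(\R;\R^2)$ and $V=[0,1]$, and consider
$$
x_t+x_\zeta=(v(t)-g(\zeta))Jx-Nx,\qquad
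J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad N=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$
The function $g:\R\to[0,1]$ is obtained by placing side by side all step functions with rational values in $[0,1]$ and rational breakpoints, on intervals of integer length. Along the characteristic issued from $\zeta$, the solution satisfies
$$
\dot z=\big((v-w)J-N\big)z,\qquad w=g(\zeta+\cdot),
$$
and $|z|$ is nonincreasing. Hence $S(t)$ is contractive. An undamped eigenvector would have nonincreasing modulus on $\R$, so there is none. The operator $Q_P$ is the multiplication by a continuous matrix function of $\zeta$. Its norm and its essential norm both equal the supremum norm of this function.

Let $P\in\PP_1$ give equal weights to the constants $0$ and $1$. The quantity $\E|z(1)|^2$ is continuous in $(w,z(0))$ on the compact set $\V_1\times\{|z|=1\}$. If it were equal to one, then $z_2$ would vanish identically for both controls. This would force both $w=0$ and $w=1$. So $\|Q_P\|<1$, and the system is exponentially stabilizable.

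On the other hand, every $v\in\V_T$ is an $L^1$ limit of translates of $g$. For $w=v$, the constant $z=(1,0)$ is a solution. Hence $\|U_v(T)^*U_v(T)\|_e=1$ for all $v$ and $T$. Consider a deterministic finite controller, and let $v^0$ be the control it produces when all readings are zero. It applies $v^0$ on $(0,T)$ to all initial states in a closed subspace of finite codimension. The restriction of $U_{v^0}(T)$ to that subspace has norm one. Therefore no deterministic finite controller has a positive rate.
\end{example}

\begin{example}[Hypothesis (\ref{H}) is necessary]
Let $Y$ be the space of real functions in $L^2(\R/\mathbb Z)$ with frequencies in $\{\pm2^k:k\ge1\}$, and let $\Pi_Y$ be the corresponding Fourier projection. These functions have mean zero, and they satisfy $\|y\|_{L^2}\le C\|y\|_{L^1}$ \cite[Chapter V, Section 8]{Z}. On $X=\R\times Y$, with $V=[-1,1]$, consider
$$
\dot\xi=v\xi,\qquad y_t=y_\zeta-vy+v\,\xi\,\Pi_Y\delta_0 .
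$$
The free group is isometric and $B$ is $2$-admissible. With $\Lambda(t)=\int_0^tv$, we have
$$
\xi(1)=e^{\Lambda(1)}\xi_0,\qquad y(1)=e^{-\Lambda(1)}\big(y_0+\xi_0\,\Pi_Y(ve^{2\Lambda})\big).
$$
For a unit initial state and $|v|\le\rho$, it follows that
$$
\|x(1)\|^2=1+2\int_0^1vf+O(\rho^2),\qquad f=c+\xi_0y_0,\quad c=\xi_0^2-\|y_0\|^2 .
$$
Now $|c|\le\|f\|_{L^1}$, hence $|\xi_0|\|y_0\|\le2C\|f\|_{L^1}$. Since $c^2+4\xi_0^2\|y_0\|^2=1$, the norm $\|f\|_{L^1}$ has a positive lower bound. The choice $v=-\rho\sign f$, with small $\rho$, gives $\beta(1)<1$. The system is exponentially stabilizable.

Consider any finite controller and any $T>0$. On $[0,T]$ it can produce only finitely many controls, and it makes finitely many readings. Choose a unit vector $y\in Y$ such that, for each of these controls, all readings of $U_v(\cdot)(0,y)$ vanish. The initial states $(1,y)$ and $(1,-y)$ then lead to the same law of $v$. By the parallelogram identity, the average of their two mean energies at time $T$ is
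$$
\E\big(\|U_v(T)(1,0)\|^2+\|U_v(T)(0,y)\|^2\big)\ge\E\big(e^{2\Lambda(T)}+e^{-2\Lambda(T)}\big)\ge2 .
$$
So no finite controller has a positive rate. Theorems \ref{finite}(a) and \ref{output} fail without (\ref{H}), and Theorem \ref{blind} fails if imaginary eigenvalues are allowed.
\end{example}

\begin{example}[Beyond Desch--Schappacher operators]
The identity (\ref{mm}) can fail when the control feeds a boundary value back to the boundary. On $L^2(0,1;\R^2)$, with $|v|\le\rho$, consider
$$
x_t+x_\zeta=0,\qquad x(0,t)=M(v(t))\,x(1,t),\qquad M(v)=R\begin{pmatrix}1&0\\v&1\end{pmatrix},
$$
where $R$ is the rotation of angle $\pi/4$. Then $x(\zeta,2)=M(v(2-\zeta))M(v(1-\zeta))x_0(\zeta)$. For $z=(\cos\phi,\sin\phi)$,
$$
|M(v_2)M(v_1)z|^2=1+v_1\sin2\phi+v_2\cos2\phi+O(\rho^2).
$$
The signs of $v_1,v_2\in\{\pm\rho\}$ can be chosen separately for each $\zeta$. Hence $\beta(2)\le1-\rho+O(\rho^2)<1$ for small $\rho$. But $\det M(v)=1$, so each $Q_P$ with $P\in\PP_2$ is the multiplication by a matrix function of trace at least two. Thus $\|Q_P\|_e\ge1$, and (\ref{mm0}) is false.
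\end{example}

\section{Conclusion}

For a $p$-admissible control operator with $p<\infty$, state feedback has no worst-case advantage over random switching along weakly null sequences of states. For contraction semigroups without undamped eigenvectors, and when $0\in V$, this makes sensors unnecessary for mean-square exponential stabilization. Under the density hypothesis (\ref{H}), finitely many sensors suffice for any semigroup, with an arbitrarily small loss of rate. The proofs use compactness and do not bound the number of sensors or of switching patterns. Obtaining such bounds for particular equations remains open.

\end{document}
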